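# ONE COMPLETED SQUARE: A SHORT CONVERGENCE PROOF FOR ZGS-BASED EVENT-DRIVEN LEARNING IN FULLY DISTRIBUTED MULTI-AGENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *distributed Bayesian optimization* (DBO), agents fit a shared surrogate model by exchanging weights with their neighbors. The ZGS-ED-DLCB algorithm does this with a *zero-gradient-sum* (ZGS) iteration in which an agent transmits only when its last message has become too inaccurate. Its main convergence theorem bounds the distance to the centralized solution when the gain lies in an interval determined by the Laplacian spectral radius. We give a short, self-contained proof of that theorem, using Pythagoras' theorem once and completing one square. The proof needs no cross-term estimates, no auxiliary Young parameter and no comparison with the complete graph. It recovers the theorem with its original constants, as well as the more general lemma from which it was derived. It also improves the constants and widens the range of gains.

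## 1 INTRODUCTION

Bayesian optimization chooses expensive function evaluations with the help of a surrogate model. When the observations are spread over a *multi-agent system* (MAS) and the surrogate is linear in random features, fitting it is a ridge regression problem over a network. Anonymous (n.d.), henceforth *the source paper*, solves this problem with an event-driven ZGS iteration. Its main result, Theorem 1, is an explicit error bound for that iteration.

A proof must overcome two obstacles. First, the update responds to disagreement between neighbors, whereas the theorem concerns distance to the optimum. Second, the agents work with outdated messages. The source paper treats the first through a comparison with the complete graph and an auxiliary lemma. For the second, it expands a bound on the Lyapunov increment into five terms and then estimates the mixed ones. We keep the transmitted vector in one piece, so that the mixed term becomes part of a perfect square.

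The ingredients have clear precedents. The ZGS invariant, the Lyapunov function and its comparison with disagreement come from Lu & Tang (2012). Ai & Chen (2015) analyze the discrete iteration without triggering, and already bound its second-order term by the Laplacian form. Chen & Ren (2016) study event-triggered ZGS algorithms. For average consensus, Seyboth et al. (2013) use exponentially decaying thresholds, and Nowzari & Cortés (2016) work with the disagreement of the transmitted states. Our completed square is the one used for gradient descent with errors (Friedlander & Schmidt, 2012; Ajalloeian & Stich, 2020, Section 4.1). What we add is the observation that, taken in the Laplacian seminorm, it yields the source paper's theorem with constants to spare. None of these works is invoked in the proof.

The contributions are as follows:

- We prove Theorem 1 and Lemma 2 of the source paper in three short steps (App. B), followed by a one-line comparison of constants (App. C).
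- We enlarge the theorem's gain interval from $\big(\frac{1}{2\Lambda},\frac{3}{4\Lambda}\big)$ to $\big(0,\frac1\Lambda\big]$, where $\Lambda$ is the Laplacian spectral radius, and improve both constants in the bound.
- We avoid an inequality of the original proof that can fail along a run of the algorithm (App. D).

## 2 PRELIMINARIES AND BACKGROUND

### 2.1 COMMUNICATION GRAPH

There are $N\ge2$ agents, joined by edges with weights $a_{ij}=a_{ji}\ge0$, where $a_{ii}=0$. The Laplacian $\mathcal L$ is the symmetric matrix with $u^\top\mathcal Lu=\sum_{i<j}a_{ij}(u_i-u_j)^2$. It is positive semidefinite, and for a connected graph its kernel consists of the constant vectors. We write $\lambda_2$ and $\Lambda$ for its smallest positive eigenvalue and its largest eigenvalue, and put $L=\mathcal L\otimes I_n$. App. A collects the remaining notation.

### 2.2 SURROGATE FITTING IN DBO

**Problem Formulation.** The theorem concerns one outer iteration $t$ at a time, so we fix $t$ and omit it. Agent $i$ holds a feature matrix $S_i$ with $n$ columns and an output vector $Y_i$. For a given $\sigma>0$, its objective and Hessian are

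$$g_i(w)=\tfrac12\big(\|Y_i-S_iw\|^2+\sigma\|w\|^2\big),\qquad Q_i=S_i^\top S_i+\sigma I_n .$$

The agents seek the unique minimizer $W^*$ of $\sum_i g_i$, which is characterized by

$$\sum_{i=1}^N Q_iW^*=\sum_{i=1}^N S_i^\top Y_i. \tag{1}$$

Let $Q=\operatorname{diag}(Q_1,\dots,Q_N)$, with smallest eigenvalue $\xi\ge\sigma$ and largest eigenvalue $\Xi$.

## 3 THE ZGS-BASED EVENT-DRIVEN ITERATION

### 3.1 EVENT-DRIVEN MECHANISM

At sub-iteration $k$, agent $i$ has current weights $W^i(k)$ and most recently transmitted weights $\hat W^i(k)$. Fix $\alpha>0$ and $0<\beta<1$. Initially $\hat W^i(0)=W^i(0)$, and for $k\ge1$,

$$\hat W^i(k)=\begin{cases}W^i(k),&\text{if }\|\hat W^i(k-1)-W^i(k)\|^2\ge\alpha\beta^k,\\ \hat W^i(k-1),&\text{otherwise.}\end{cases}$$

In both cases the error $e^i(k)=\hat W^i(k)-W^i(k)$ has squared norm at most $\alpha\beta^k$. The stacked error therefore satisfies

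$$\|e(k)\|^2\le N\alpha\beta^k. \tag{2}$$

We use no other property of the mechanism, so it does not matter whether equality triggers a transmission.

### 3.2 ALGORITHM DESCRIPTION

Stage 1 of ZGS-ED-DLCB, with gain $\gamma>0$, is

$$W^i(0)=Q_i^{-1}S_i^\top Y_i,\qquad W^i(k+1)=W^i(k)+\gamma Q_i^{-1}\sum_{j=1}^N a_{ij}\big(\hat W^j(k)-\hat W^i(k)\big). \tag{3}$$

Stage 2 selects the next evaluation points and plays no part in the theorem.

## 4 THEORETICAL RESULTS

We use the same Lyapunov function as equation (21) of the source paper:

$$V(k)=\frac12\sum_{i=1}^N\big(W^i(k)-W^*\big)^\top Q_i\big(W^i(k)-W^*\big).$$

### 4.1 CONVERGENCE ANALYSIS

**Connectivity Assumption.** As in the source paper, the graph is undirected and connected, and it does not change with $k$.

**Lemma 1.** *Let $0<\gamma\le\xi/\Lambda$. Choose any real numbers $\eta_1\le\frac12$ and $\eta_2\ge\frac{\gamma\Lambda}{2}$, and put $\theta=1-2\lambda_2\gamma\eta_1/\Xi$. Then the iteration (3) satisfies, for every $k\ge0$,*

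$$\sum_{i=1}^N\|W^*-W^i(k)\|^2\le\frac2\xi\Big[\theta^kV(0)+N\alpha\eta_2\sum_{j=0}^{k-1}\theta^{k-1-j}\beta^j\Big]. \tag{4}$$

*If $\theta\ne\beta$, the bracket equals $(V(0)-\rho)\theta^k+\rho\beta^k$, where $\rho=N\alpha\eta_2/(\beta-\theta)$.*

App. B contains the proof. The best admissible choice is $(\eta_1,\eta_2)=(\frac12,\frac{\gamma\Lambda}2)$. It gives $\theta=1-\gamma\lambda_2/\Xi\in[0,1)$, so every agent converges to $W^*$ exponentially fast.

The source paper gives two different definitions of $(\eta_1,\eta_2)$, each depending on a parameter $\epsilon>0$. With $s=\gamma\Lambda/\xi$, the pair in its proof (its App. G) is

$$\eta_1=1-s-\frac{(2s-1)\Lambda}{2\epsilon},\qquad \eta_2=s\gamma\Lambda+\frac{(2s-1)\gamma\epsilon}{2}, \tag{5}$$

and the pair in the statement of its Lemma 2 is

$$\eta_1=1-s-\frac{\gamma\Lambda^3\epsilon}{\xi^2}-\frac{\Lambda}{2\epsilon},\qquad \eta_2=s\gamma\Lambda+\frac\gamma\epsilon+\frac{\gamma\epsilon}2. \tag{6}$$

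We prove the theorem for both.

**Theorem 1** (Theorem 1 and Lemma 2 of the source paper). *Take $(\eta_1,\eta_2)$ from either (5) or (6), and define $\theta$ and $\rho$ as in Lemma 1. If $\xi=\sigma=1$, $\epsilon=\Lambda$ and $\frac1{2\Lambda}<\gamma<\frac3{4\Lambda}$, then for every $k\ge0$,*

$$\sum_{i=1}^N\|W^*-W^i(k)\|^2\le2\big[(V(0)-\rho)\theta^k+\rho\beta^k\big]. \tag{7}$$

*More generally, for any $\sigma,\epsilon>0$ and any data, (7) holds with the factor $2/\xi$ in place of $2$ whenever*

$$\frac{\xi}{2\Lambda}<\gamma<\min\Big\{\frac{\Xi}{2\lambda_2},\ \frac{\xi(2\epsilon+\Lambda)}{2\Lambda(\epsilon+\Lambda)}\Big\}. \tag{8}$$

*When $\theta=\beta$, so that $\rho$ is undefined, the bound holds in the form (4).*

App. C derives the theorem from Lemma 1.

**Remark 1: Choosing the gain without the data.** Since $\xi\ge\sigma$, Lemma 1 applies to every $\gamma\in(0,\sigma/\Lambda]$, whatever data the agents hold. The equality $\xi=\sigma$, which the source paper motivates empirically, is not needed.

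## 5 COMPARISONS AND DISCUSSIONS

**Proof Structure.** The only earlier proof of Theorem 1 known to us is that of the source paper. Table 1 compares the two.

Table 1: Steps of the two proofs. References in the middle column are to the source paper.

| Task | Source paper | This paper |
|---|---|---|
| Bound $V$ by the disagreement | Complete-graph Laplacian, simultaneous diagonalization, and a lemma stated without proof (Apps. H, K, L) | Pythagoras' theorem, (10) |
| Bound one step | Insertion of intermediate terms and a five-term expansion, (24)–(26) | One completed square, (11) |
| Control mixed terms | A bilinear estimate and Young's inequality, (27)–(29) | Not needed |
| Restrict the gain | One lower and two upper bounds, involving $\epsilon$ | $0<\gamma\Lambda\le\xi$ |

One could also reach (4) through the theory of inexact gradient descent. In the notation of App. B, the substitution $x=Q^{-1}L^{1/2}z$ turns (3) into gradient descent on $V$ in the variable $z$, with gradient error $L^{1/2}e$. That route must justify the substitution, verify smoothness and a Polyak–Łojasiewicz inequality, and then apply a descent lemma. The two verifications are equivalent to the matrix bound in Step 2 and to (10). The direct proof thus saves both the change of variables and the appeal to a general result.

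**Constants.** Table 2 evaluates the constants at the gain used in the source paper. Relative to (5), Lemma 1 doubles $1-\theta$ and reduces $\eta_2$ by a third. Under the hypotheses of (7), the pair (6) has $\eta_1<0$ and hence $\theta>1$. The resulting bound is true but does not decay, so (5) is presumably the intended pair.

Table 2: Constants for $\xi=1$, $\epsilon=\Lambda$ and $\gamma=5/(8\Lambda)$.

| | $\eta_1$ (larger is better) | $\eta_2$ (smaller is better) |
|---|---|---|
| Pair (6) | $-(1+5\Lambda^3)/8$ | $45/64+5/(8\Lambda^2)$ |
| Pair (5) | $1/4$ | $15/32$ |
| Lemma 1 | $1/2$ | $5/16$ |

## 6 CONCLUSION

The convergence theorem for ZGS-ED-DLCB rests on two facts. Conservation of the gradient sum lets disagreement control the distance to the optimum. When $\gamma\Lambda\le\xi$, each step lowers $V$ by at least $\gamma/2$ times the difference between the disagreement of the weights and that of the message errors. Together these give the original bound, with better constants and for more gains. Like the original theorem, the result concerns the consensus stage and makes no assertion about regret.

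## A NOTATIONS

The Euclidean norm is $\|\cdot\|$. For a positive semidefinite matrix $M$, we write $\|u\|_M^2=u^\top Mu$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Vectors $u^1,\dots,u^N\in\mathbb R^n$ are stacked into $u\in\mathbb R^{Nn}$, so $\ker L$ consists of the vectors whose $N$ blocks are equal. Empty sums are zero, and $0^0=1$.

## B PROOF OF LEMMA 1

Put $x^i(k)=W^i(k)-W^*$ and $\hat x(k)=x(k)+e(k)$. Then $2V(k)=\|x(k)\|_Q^2$, and (3) reads

$$x(k+1)=x(k)-\gamma Q^{-1}L\hat x(k). \tag{9}$$

Vectors written without an argument are evaluated at $k$.

**Step 1: Pythagoras.** We have $\sum_iQ_ix^i=0$ for every $k$. Indeed, this holds at $k=0$ by (1), and (9) preserves it because the blocks of $L\hat x$ sum to zero. Hence $x$ is $Q$-orthogonal to $\ker L$. Let $\bar x$ be the Euclidean projection of $x$ onto $\ker L$. Then

$$\|x\|_Q^2\le\|x\|_Q^2+\|\bar x\|_Q^2=\|x-\bar x\|_Q^2\le\Xi\,\|x-\bar x\|^2\le\frac{\Xi}{\lambda_2}\|x\|_L^2. \tag{10}$$

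**Step 2: Completing the square.** The gain condition gives $\gamma LQ^{-1}L\preceq\frac\gamma\xi L^2\preceq\frac{\gamma\Lambda}{\xi}L\preceq L$. By (9) and $e=\hat x-x$,

$$\begin{aligned}\|x(k+1)\|_Q^2&=\|x\|_Q^2-2\gamma\,x^\top L\hat x+\gamma^2\,\hat x^\top LQ^{-1}L\hat x\\&\le\|x\|_Q^2-2\gamma\,x^\top L\hat x+\gamma\|\hat x\|_L^2\\&=\|x\|_Q^2-\gamma\|x\|_L^2+\gamma\|e\|_L^2 .\end{aligned} \tag{11}$$

**Step 3: Iterating.** By (2), $\|e\|_L^2\le\Lambda N\alpha\beta^k$. Substituting this and (10) into (11) gives

$$V(k+1)\le\Big(1-\frac{\gamma\lambda_2}{\Xi}\Big)V(k)+\frac{\gamma\Lambda}{2}N\alpha\beta^k\le\theta V(k)+N\alpha\eta_2\beta^k .$$

Since $\gamma\lambda_2\le\gamma\Lambda\le\xi\le\Xi$, we have $\theta\ge1-\gamma\lambda_2/\Xi\ge0$. By induction, $V(k)$ is therefore at most the bracket in (4). The bound (4) follows from $\xi\|x\|^2\le2V(k)$. For $\theta\neq\beta$, the sum in (4) equals $(\beta^k-\theta^k)/(\beta-\theta)$, which gives the closed form. ■

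## C PROOF OF THEOREM 1

The hypotheses of (7) give $\frac12<s<\frac34$, and (8) gives $\frac12<s<\frac{2\epsilon+\Lambda}{2\epsilon+2\Lambda}<1$. In either case $\gamma\le\xi/\Lambda$, and both pairs (5) and (6) satisfy

$$\eta_1\le1-s\le\tfrac12,\qquad\eta_2\ge s\gamma\Lambda\ge\tfrac{\gamma\Lambda}2 .$$

Lemma 1 now gives all the assertions. ■

## D THE MIXED-TERM ESTIMATE IN THE ORIGINAL PROOF

This appendix is not used in the proofs above. In our notation, inequality (27) of the source paper asserts that

$$e^\top LQ^{-1}LW\le\frac\Lambda\xi\,e^\top LW. \tag{12}$$

An ordering of quadratic forms does not carry over to bilinear forms, and (12) can fail under the hypotheses of (7).

Take $N=n=2$, $a_{12}=\sigma=1$, $S_1=S_2=(1\ \ 0)$ and $Y_1=-Y_2=2$. Then $Q_i=\operatorname{diag}(2,1)$, $\xi=1$ and $\Lambda=2$. Let $\gamma=5/16$, $\alpha=32$ and $\beta=1/2$. Until an agent transmits again,

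$$W^1(k)=-W^2(k)=(1-5k/16,\ 0)^\top .$$

No agent transmits for $1\le k\le4$, because $(5k/16)^2<2\le\alpha\beta^k$. At $k=4$, the left side of (12) is $-5/4$ and the right side is $-5/2$.

Step 2 avoids this difficulty by applying the matrix inequality only to the quadratic form in $\hat x$.
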